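# Hunting Elusive Hiding Targets: A Short Proof of a Corrected Indexability Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the restless bandit model of Niño-Mora and Villar, in which an imperfect sensor hunts a two-state target that has positive memory and tends to hide when searched. Their main theorem asserts PCL-indexability, and hence indexability, below a critical discount factor $\beta^*$, together with a lower bound on $\beta^*$. We show that the lower bound and the PCL assertion can each fail, and we give a short, self-contained proof of a corrected theorem. The marginal productivity index is continuous and strictly increasing for every discount factor $\beta<1$. The problem is indexable, with this index as its Whittle index, exactly when $\beta\le\beta^*$, and $\beta^*$ solves a quadratic equation. It is PCL-indexable if $\beta<\beta^*$ and $\beta\le1/(1+\alpha)$, where $\alpha\in(0,1)$ is the misdetection probability. The proof needs no description of the trajectories of threshold policies and no PCL verification theorem.

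**Keywords:** Smart targets; sensor scheduling; restless bandits; Whittle index; partial conservation laws; threshold policies.

## 1 Introduction

### 1.1 Background and Motivation

Niño-Mora and Villar [9] propose to schedule the search for elusive targets by Whittle's index policy [11]. This requires the problem of hunting a single target to be *indexable*. They approach indexability through partial conservation laws (PCLs), which call for two properties: a marginal work measure must be positive, and the marginal productivity (MP) index must be continuous and nondecreasing. See [7, 8] for the general theory.

Their main result, [9, Theorem 14], makes three assertions about a critical discount factor $\beta^*$:

1. The problem is PCL-indexable for $\beta<\beta^*$.
2. The factor $\beta^*$ exceeds an explicit number $\beta^{(1)}$.
3. For $\beta<\beta^*$ the problem is indexable, and its Whittle index is the MP index.

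The argument in [9] separates three ranges of thresholds, expands the performance measures in series along state trajectories, and differentiates those series term by term. The proofs of its five lemmas are deferred, and continuity of the index is left open in two of the ranges. We know of no complete proof, although we have not been able to consult the announced full version or Villar's doctoral thesis.

Related models have been treated in two ways. The first analyzes trajectories by combinatorics on words, as Dance and Silander [1] do for Kalman filter bandits and Li [4] does for Ross's conjecture on two-site search. The second derives threshold optimality from the Bellman equation. For instance, [5] treats perfect observations, [6] treats hidden Markov bandits under parameter restrictions, and [3] gives Lipschitz conditions for a monotone advantage of activation when activation reveals the state. We follow the second route.

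### 1.2 Goals and Contributions

Our goal is a simple and complete proof of [9, Theorem 14]. The theorem cannot be proved as printed, because **assertions 1 and 2 are false in general** (Section 5). Under the model assumptions (2) below, and for $0\le\beta<1$, Theorem 9 establishes the following.

- Assertion 3 holds on its whole range, and the range is sharp: indexability is equivalent to $\beta\le\beta^*$.
- The PCL condition on the index holds for every $\beta$. The PCL condition on marginal work holds if $\beta<\beta^*$ and $\beta\le1/(1+\alpha)$.
- The theorem may also be read as saying that PCL-indexability holds up to *some* critical value larger than $\beta^{(1)}$. We determine exactly the parameters for which this is true, and prove it for all of them.

The main device is to compare searching and then waiting with waiting and then searching. This is a form of the classical interchange argument. We also use the piecewise affine structure of value iterates [10], and the fact that the two branches of a threshold map do not overlap, a property familiar from interval dynamics [2]. The model, the performance measures and the role of the two fixed points come from [9]. The only results used without proof are the standard facts of discounted dynamic programming stated in Section 2.1.

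Sections 2 and 3 give the model and the definitions. Section 4 contains the proof, Section 5 the counterexamples, and Section 6 some closing remarks.

## 2 Model Description and Formulation

The theorem concerns a single site. Under action $a\in\{0,1\}$, where $1$ means searching, a hidden target becomes exposed with probability $p_a$, and an undetected exposed target hides with probability $q_a$. A search misses an exposed target with probability $\alpha$. Put
$$d=1-\alpha,\qquad \rho_a=1-p_a-q_a,\qquad \tau=1-\rho_0 .$$

The state $x\in[0,1]$ is the probability that the target, not yet hunted, is exposed. A search ends the hunt with probability $dx$. If the hunt continues after action $a$, the next state is $\phi_a(x)$, where
$$\phi_0(x)=p_0+\rho_0x,\qquad \phi_1(x)=p_1+\rho_1\frac{\alpha x}{1-dx}.\tag{1}$$
In [9] the label $0$ denotes a hunted target, whereas here it is an ordinary state. This changes nothing on $(0,1]$, which both maps leave invariant.

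Let $b=p_0/\tau$ be the fixed point of $\phi_0$, written $\phi^{(0)}_\infty$ in [9], and let $\phi^{(1)}_\infty$ be the smallest fixed point of $\phi_1$ in $[0,1]$. As in [9], we assume throughout that
$$0<\alpha<1,\qquad 0<\rho_0<1,\qquad \rho_1>0,\qquad \phi^{(1)}_\infty<b.\tag{2}$$
The last inequality holds for elusive targets, meaning $p_1<p_0$ and $q_1>q_0$, since then $\phi_1(b)\le p_1+\rho_1b<b$. (Section 2 of [9] prints $p_1>p_0$, contrary to its verbal description and its experiments. We use only (2).)

Both maps are strictly increasing, and $\phi_1$ is convex with $\phi_1(1)\le1$. Hence
$$\phi_0(x)\le x\quad\text{and}\quad\phi_1(x)\le x\qquad\text{for }x\ge b.\tag{3}$$
Since $\phi_0(x)=\rho_0x+\tau b$, convexity and (3) give the *interchange inequality*
$$\phi_1(\phi_0(x))\le\rho_0\phi_1(x)+\tau\phi_1(b)\le\phi_0(\phi_1(x)),\qquad x\in[0,1].\tag{4}$$

For bounded functions $h$ on $[0,1]$, define the passive and active operators
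$$Ph(x)=h(\phi_0(x)),\qquad Ah(x)=(1-dx)\,h(\phi_1(x)).$$
They are linear, order preserving and nonexpansive in the sup norm, and they preserve the class of nonnegative nonincreasing functions. If $h$ is affine with slope $h'$, then
$$Ph=\rho_0h+\tau h(b),\qquad Ah(x)=(1-dx)\,h(p_1)+\alpha\rho_1h'x.\tag{5}$$
Thus they also preserve affine functions, and minima of finitely many affine functions.

### 2.1 Performance Objective

Each search is charged a price $\lambda\in\mathbb R$, and the aim is to maximize the expected total $\beta$-discounted net reward. We take the reward for hunting the target to be $1$ and the sensing cost to be $0$. A reward $R>0$ and a cost $c$ merely transform prices and indices by $\lambda\mapsto R\lambda-c$.

The optimal value $V_\lambda$ is the unique bounded solution of
$$V_\lambda(x)=\max\{\beta PV_\lambda(x),\;dx-\lambda+\beta AV_\lambda(x)\}.\tag{6}$$
Value iteration converges uniformly to it from any bounded function, and a stationary policy attaining the maximum is optimal. Searching is optimal at $x$ if and only if the *advantage*
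$$\Delta_\lambda(x)=dx-\lambda+\beta AV_\lambda(x)-\beta PV_\lambda(x)$$
is nonnegative. The advantage is continuous in $x$ by value iteration. It is continuous in $\lambda$ because $|V_\lambda-V_{\lambda'}|\le|\lambda-\lambda'|/(1-\beta)$.

## 3 Indexation

### 3.1 Indexability and PCL-indexability

**Definition 1.** The problem is *indexable* if there is a function $\lambda^*:(0,1]\to\mathbb R$, the *Whittle index*, such that for every $\lambda\in\mathbb R$, searching is optimal at $x$ if and only if $\lambda^*(x)\ge\lambda$.

The *$z$-threshold policy* searches when $x>z$. Let $g(x,z)$ be its expected discounted number of searches, and $f(x,z)$ its expected discounted reward. Write
$$T_0h=\beta Ph,\qquad T_1h=1+\beta Ah.$$
Then $g=g(\cdot,z)$ is the unique bounded function with $g=T_0g$ on $\{x\le z\}$ and $g=T_1g$ on $\{x>z\}$. With $f=f(\cdot,z)$, the *marginal work* and *marginal reward* are
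$$w(x,z)=T_1g(x)-T_0g(x),\qquad r(x,z)=dx+\beta Af(x)-\beta Pf(x).$$

**Definition 2** ([9, Definition 2]). The problem is *PCL-indexable* if:

(i) $w(x,z)>0$ for all $x\in(0,1]$ and $z\in\mathbb R$;

(ii) the *MP index* $\lambda^{MP}(x)=r(x,x)/w(x,x)$ is continuous and nondecreasing on $(0,1]$.

For $\beta=0$ we have $w\equiv1$ and both indices equal $dx$, so all our claims are immediate. In the proofs we take $0<\beta<1$ and put
$$s=(1-\beta)/\beta .$$

### 3.2 The Critical Discount Factor

Let $G=T_1G$ be the work measure of the policy that always searches. By iteration from $0$, it is affine and nonincreasing, with $1\le G\le1/(1-\beta)$. Therefore
$$\gamma_0:=\frac{\beta PG}{G}=\beta\rho_0+\frac{\beta\tau G(b)}{G}\ \text{ is nondecreasing},\qquad 
\gamma_1:=\frac{\beta AG}{G}=1-\frac1G\le\beta\ \text{ is nonincreasing}.\tag{7}$$
Comparing slopes in $G=1+\beta AG$ by means of (5) gives $-G'\,(s+p_1+\alpha q_1)=d\,G(1)$. Since $\phi_0(1)=1-q_0$, the maximum of $\gamma_0$ is
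$$\gamma:=\gamma_0(1)=\beta\Big(1+\frac{dq_0}{s+p_1+\alpha q_1}\Big)\ge\beta .$$
Define
$$\beta^*=\frac1{1+s^*},\qquad\text{where } s^*\ge0\ \text{ solves }\ s^*(s^*+p_1+\alpha q_1)=dq_0.\tag{8}$$
Then $\gamma-1$ has the sign of $\beta-\beta^*$.

In [9, (22)] the critical factor is defined by the equation $G(x)=\beta PG(x)$, with $x$ unspecified. Our $\beta^*$ is the smallest discount factor at which that equation holds for some $x$, and it equals $1$ if there is none below $1$. The lower bound claimed in [9] is
$$\beta^{(1)}=\frac1{1+s_1},\qquad s_1=\alpha+d\,\phi^{(1)}_\infty .\tag{9}$$

## 4 PCL-Indexability Analysis

### 4.1 Marginal Work at the Threshold

We first show that the MP index is always well defined.

**Proposition 3.** *For every $\beta<1$ and $z\in[0,1]$, we have $w(z,z)>0$.*

*Proof.* If $z\ge b$, then $g=0$ on $[0,z]$ by (3), so $w(z,z)=1$. If $z<b$ and $\phi_1(z)>z$, then $g=G$ on $(z,1]$, so $w(z,z)=G(z)-\beta G(\phi_0(z))\ge(1-\beta)G(z)>0$.

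Suppose now that $\phi_1(z)\le z<b$, and let $J=[\phi_1(z),\phi_0(z)]$. The map $\phi_1$ sends $[z,\phi_0(z)]$ onto $[\phi_1(z),\phi_1(\phi_0(z))]$, and $\phi_0$ sends $[\phi_1(z),z]$ onto $[\phi_0(\phi_1(z)),\phi_0(z)]$. By (4), these two images lie in $J$ and have disjoint interiors.

Let $g_0=0$, and let $g_{n+1}$ equal $T_0g_n$ on $[0,z]$ and $T_1g_n$ on $(z,1]$. Then $g_n\to g$ uniformly, and $w_n:=T_1g_n(z)-T_0g_n(z)\to w(z,z)$. Let $U_n$ be the upward variation of $g_n$ on $J$, that is, the supremum of $\sum_i(g_n(x_{i+1})-g_n(x_i))^+$ over finite increasing sequences in $J$.

Since $g_n\ge0$, for $x<y$ and either action $a$ we have
$$T_ag_n(y)-T_ag_n(x)\le\beta\big(g_n(\phi_a(y))-g_n(\phi_a(x))\big)^+ .$$
Split $J$ at $z$. As the images do not overlap, the two sides together contribute at most $\beta U_n$ to $U_{n+1}$. The switch from $T_0$ to $T_1$ contributes at most $w_n^+$. Thus
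$$U_{n+1}\le\beta U_n+w_n^+,\qquad U_0=0 .$$
If $w(z,z)\le0$, then $U_n\to0$, so $g$ is nonincreasing on $J$. This is impossible, because $\phi_0(z)>z$ and $g(z)=\beta g(\phi_0(z))$ with $g(\phi_0(z))\ge1$. ∎

### 4.2 Monotonicity and Continuity of the MP Index

**Proposition 4.** *For every $\beta<1$, the MP index is continuous and strictly increasing on $[0,1]$, and it exceeds $-s$. For $\lambda\ge-s$, the advantage $\Delta_\lambda(x)$ has the sign of $\lambda^{MP}(x)-\lambda$.*

We deduce this from a single-crossing property.

**Lemma 5.** *If $\lambda>-s$ and $\Delta_\lambda(z)=0$, then $\Delta_\lambda(x)$ has the sign of $x-z$ for all $x\in[0,1]$.*

*Proof.* It suffices to show that $\Delta_\lambda$ is strictly increasing on $[0,b]$ and has the sign of $dx-\lambda$ on $[b,1]$. In terms of $C=1-\beta V_\lambda$, equation (6) and the advantage become
$$C=1-\beta+\beta\min\{PC,\ \lambda+AC\},\qquad \Delta_\lambda=PC-AC-\lambda.\tag{10}$$
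Let $C_n$ be the value iterates of (10) from $C_0=0$, and put $D_n=PC_n-AC_n-\lambda$. Since $\lambda>-s$, the constant $C_1$ is positive, so $C_n$ is nondecreasing in $n$. Each $C_n$ is nonnegative, nonincreasing in $x$, and a minimum of finitely many affine functions. All functions differentiated below are continuous and piecewise affine, and we ignore their finitely many breakpoints.

*Step 1: $PAC_n-APC_n$ is nondecreasing.* Given $x$, let $h$ and $k$ be the affine pieces of $C_n$ at $v=\phi_1(\phi_0(x))$ and at $\phi_0(\phi_1(x))$, respectively. Concavity and (4) give $k'\le h'$ and $k\ge C_n\ge0$. So $k-h$ is nonincreasing and is nonnegative at $v$, hence also at $p_1\le v$. By (5), the derivative at $x$ is
$$(PAh-APk)'=\rho_0\big[d\,(k-h)(p_1)+\alpha\rho_1(h'-k')\big]+d\,\tau k(b)\ge0 .$$

*Step 2: the interval $[0,b]$.* Write the recursion in the two forms
$$C_{n+1}=1-\beta+\beta\big(\lambda+AC_n+\min\{D_n,0\}\big)=1-\beta+\beta\big(PC_n-D_n^+\big).$$
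Applying $P$ to the first form and $A$ to the second gives
$$D_{n+1}=(1-\beta)(dx-\lambda)+\beta(PAC_n-APC_n)+\beta P\min\{D_n,0\}+\beta A(D_n^+).$$
Suppose that $D_n$ is nondecreasing on $[0,b]$, as $D_0=-\lambda$ is. Both maps preserve $[0,b]$ by (3). On that interval the second and third terms are therefore nondecreasing, and $A(D_n^+)$ has slope at least $-d\,D_n^+(b)$. Using the second form of the recursion at the fixed point $b$, we obtain
$$D_{n+1}'\ge d\,\big[1-\beta-\beta D_n^+(b)\big]=d\,\big[C_{n+1}(b)-\beta C_n(b)\big]\ge d\,(1-\beta)C_1>0 .$$
By induction this bound holds for every $n$. Hence $\Delta_\lambda=\lim D_n$ is strictly increasing on $[0,b]$.

*Step 3: the interval $[b,1]$.* Let $x\ge b$. If $dx\le\lambda$, no search is profitable on the invariant interval $[0,x]$. Then $V_\lambda=0$ there, and $\Delta_\lambda(x)=dx-\lambda$.

If $dx>\lambda$, then $V_\lambda(x)>0$. Since $V_\lambda=(1-C)/\beta$ is nondecreasing, $V_\lambda(x)>\beta V_\lambda(\phi_0(x))$. Hence $\Delta_\lambda(x)>0$. ∎

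*Proof of Proposition 4.* At $\lambda=-s$, the solution of (10) is $C=0$, so $\Delta_{-s}=s>0$. For $\lambda>d$ we have $V_\lambda=0$ and $\Delta_\lambda<0$. So for each $x$ there is some $\lambda>-s$ with $\Delta_\lambda(x)=0$.

For any such $\lambda$, Lemma 5 shows that the $x$-threshold policy is optimal. Then $V_\lambda=f(\cdot,x)-\lambda g(\cdot,x)$, and
$$0=\Delta_\lambda(x)=r(x,x)-\lambda w(x,x).$$
By Proposition 3, $\lambda=\lambda^{MP}(x)$. This is therefore the only zero in $[-s,\infty)$, which proves the statement about signs.

If $y>x$ and $\lambda=\lambda^{MP}(x)$, then $\Delta_\lambda(y)>0$ by Lemma 5, so $\lambda^{MP}(y)>\lambda^{MP}(x)$. Finally, for $\lambda\ge-s$ the sets $\{\lambda^{MP}>\lambda\}=\{\Delta_\lambda>0\}$ and $\{\lambda^{MP}<\lambda\}=\{\Delta_\lambda<0\}$ are open in $[0,1]$. This gives continuity. ∎

### 4.3 Indexability

**Proposition 6.** *For $\beta<1$, the problem is indexable if and only if $\beta\le\beta^*$, and then $\lambda^*=\lambda^{MP}$.*

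*Proof.* Let $\beta\le\beta^*$, so that $G\ge\beta PG$. By Proposition 4, it remains to show that searching is optimal everywhere when $\lambda<-s$. The function $C=\beta(\lambda+s)G$ satisfies $C=1-\beta+\beta(\lambda+AC)$ and
$$PC-AC-\lambda=s-(\lambda+s)(G-\beta PG)>0 .$$
So it solves (10), and $\Delta_\lambda>0$.

Conversely, suppose that the problem is indexable. At each $x\in(0,1]$, searching is then optimal for all sufficiently negative $\lambda$. The hunting reward is at most $1$, so as $\lambda\to-\infty$ the function $V_\lambda/|\lambda|$ converges uniformly to the maximal expected discounted work $\hat G$. Dividing (6) by $|\lambda|$ and passing to the limit gives $\hat G=T_1\hat G\ge T_0\hat G$ on $(0,1]$. The equality forces $\hat G=G$ there, and the inequality at $x=1$ gives $\gamma\le1$. ∎

### 4.4 Marginal Work at All States

**Proposition 7.** *If $\beta<\beta^*$ and $\beta\le1/(1+\alpha)$, then*
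$$w(x,z)\ge\min\{(1-\beta)^2,\ 1-\gamma\}>0\qquad\text{for all }x\in[0,1],\ z\in\mathbb R.\tag{11}$$

The work measure need not be monotone in the state, but the next lemma shows that dividing by $G$ restores monotonicity.

**Lemma 8.** *If $\beta<\beta^*$ and $w(\cdot,z)\ge0$ on $[0,1]$, then $H=g(\cdot,z)/G$ is nondecreasing.*

*Proof.* Since $T_0G\le G=T_1G$, iteration gives $0\le H\le1$. Moreover,
$$\frac{T_0g}{G}=\gamma_0\cdot(H\circ\phi_0),\qquad \frac{T_1g}{G}=1-\gamma_1\cdot(1-H\circ\phi_1).$$
Let $\delta=\sup_{x\le y}(H(x)-H(y))\ge0$. Take $x\le y$, and let $a$ be the action prescribed at $x$. Then $g(x)=T_ag(x)$ and $g(y)\ge T_ag(y)$. The latter holds because $y>z$ if $a=1$, and because $w\ge0$ if $a=0$. The displayed formulas and (7) now give $H(x)-H(y)\le\gamma_a(x)\delta\le\gamma\delta$. Since $\gamma<1$, it follows that $\delta=0$. ∎

*Proof of Proposition 7.* Each $g(x,z)$ is a power series in $\beta$ with coefficients in $[0,1]$. Hence
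$$\mu(\beta)=\inf_{x\in[0,1],\,z\in\mathbb R}w(x,z)$$
is continuous on $[0,1)$, with $\mu(0)=1$. It therefore suffices to prove (11) *under the additional hypothesis $\mu(\beta)\ge0$*. Indeed, this shows that $\mu$ has no zero on the stated interval of discount factors, so $\mu$ is positive throughout it.

Fix $z$. The hypothesis gives $T_0g\le g\le T_1g$, and $H$ is nondecreasing by Lemma 8. In particular,
$$w(\cdot,z)\ge T_1g-T_0T_1g=1-\beta+\beta(Ag-\beta PAg).\tag{12}$$

**Case I: $x\le\phi_1(b)$ (low states).** We have $G(1)\ge1+\alpha\beta G(1)$. Together with $\beta(1+\alpha)\le1$, this yields
$$G(0)\le\frac1{1-\beta}\le\frac1{\alpha(1-\alpha\beta)}\le\frac{G(1)}{\alpha}.$$
A ratio of positive affine functions is monotone, so $G(y)/(1-dy)$ is nondecreasing on $[0,1]$. By (5) and $x\le\phi_1(b)\le b$,
$$(APG-PAG)(x)=\tau\big[(1-dx)G(b)-(1-db)G(\phi_1(b))\big]\ge0 .$$
By (4) and the monotonicity of $H$,
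$$APg(x)=H(\phi_0(\phi_1(x)))\,APG(x)\ge H(\phi_1(\phi_0(x)))\,PAG(x)=PAg(x).$$
Since $Ag\ge\beta APg$, inequality (12) gives $w(x,z)\ge1-\beta$.

**Case II: $\phi_1(b)\le x\le b$ (intermediate states).** Put $u=\phi_1(x)$ and $v=\phi_1(\phi_0(x))$. By (4) and $v\le\phi_1(b)\le x\le\phi_0(x)$,
$$p_1\le u\le v\le\phi_0(u),\qquad \phi_1(v)\le u.\tag{13}$$
We claim that every pair satisfying (13) obeys
$$g(u)\ge\beta\rho_0g(v),\qquad E:=\beta g(v)-g(u)\le\frac{\beta\tau}{\tau+2s+dp_1}.\tag{14}$$

By (4), applying $\phi_0$ to both points preserves (13). If $v\le z$, then $g(u)$ and $g(v)$ are $\beta$ times the values at the new pair, so (14) for the new pair implies (14) for the old one. If the iterates of $v$ never exceed $z$, then $g(u)=g(v)=0$. We may thus assume $v>z$.

Put $\eta=g(v)-1=H(\phi_1(v))(G(v)-1)$ and $\nu=1-dp_1$. Since $\phi_1(p_1)\ge p_1$, we have $\gamma_1(u)\le\gamma_1(p_1)\le\beta\nu$. Hence
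$$\eta\le H(u)(G(u)-1)=\gamma_1(u)g(u)\le\beta\nu g(u).\tag{15}$$
Also $\phi_0(u)\ge v>z$, and $G(\phi_0(u))-1\ge\rho_0(G(u)-1)\ge\rho_0(G(v)-1)$ by (5). Hence
$$g(u)\ge\beta g(\phi_0(u))=\beta\big[1+H(\phi_1(\phi_0(u)))\,(G(\phi_0(u))-1)\big]\ge\beta(1+\rho_0\eta).$$
This gives the first inequality in (14), and also $E\le\beta\tau\eta$.

Substituting $g(u)=\beta(1+\eta)-E$ in (15) gives $(1-\beta^2\nu)\eta\le\beta^2\nu-\beta\nu E$. Eliminating $\eta$, we get
$$E\Big(\frac1{\beta^2\nu}-\rho_0\Big)\le\beta\tau .$$
Since $1/(\beta^2\nu)=(1+s)^2/(1-dp_1)\ge1+2s+dp_1$, the claim follows.

The two assumptions on $\beta$ say that $dq_0<s(s+p_1+\alpha q_1)$ and $\alpha\le s$. As $p_1+\alpha q_1\le dp_1+\alpha$, they give
$$\tau(1-db)=\alpha\tau+dq_0\le s(\tau+2s+dp_1).$$
So $(1-db)E\le\beta s=1-\beta$ by (14). For the original pair $u,v$, the identity $1-d\phi_0(x)=1-db+\rho_0d(b-x)$ now yields
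$$(Ag-\beta PAg)(x)=-(1-db)E+d(b-x)\big[g(u)-\beta\rho_0g(v)\big]\ge-(1-\beta).$$
By (12), $w(x,z)\ge(1-\beta)^2$.

**Case III: $x\ge b$ (high states).** Here $\phi_0(x)\le x$, so
$$T_0g(x)=\gamma_0(x)G(x)H(\phi_0(x))\le\gamma g(x)\le\gamma T_1g(x).$$
Hence $w(x,z)\ge(1-\gamma)T_1g(x)\ge1-\gamma$. ∎

### 4.5 The Corrected Theorem

**Theorem 9.** *Assume (2), let $0\le\beta<1$, and define $\beta^*$ and $\beta^{(1)}$ by (8) and (9).*

*(a) The MP index is well defined, continuous and strictly increasing.*

*(b) The single-site problem is indexable if and only if $\beta\le\beta^*$. Its Whittle index is then the MP index.*

*(c) The problem is PCL-indexable if $\beta<\beta^*$ and $\beta\le1/(1+\alpha)$. It is not PCL-indexable if $\beta\ge\beta^*$.*

*(d) There is a $\bar\beta>\beta^{(1)}$ such that the problem is PCL-indexable for all $\beta\in[0,\bar\beta)$ if and only if $\beta^*>\beta^{(1)}$, that is, if and only if*
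$$dq_0<s_1(s_1+p_1+\alpha q_1).\tag{16}$$

*Proof.* Parts (a) and (b) are Propositions 3, 4 and 6. The first statement of (c) follows from (a) and Proposition 7. For the second, take $z<0$. Then $w(1,z)=(1-\gamma)G(1)$, which is nonpositive when $\beta\ge\beta^*$.

Necessity in (d) follows from (c). For sufficiency, note that $\beta^{(1)}\le1/(1+\alpha)$. If $\beta^{(1)}<\beta^*$, Proposition 7 makes the continuous function $\mu$ positive on $[0,\beta^{(1)}]$, and hence on a larger interval. Together with (a), this proves (d). ∎

## 5 Counterexamples and a Numerical Instance

### 5.1 The Bound $\beta^*>\beta^{(1)}$ Can Fail

Take
$$\alpha=\tfrac1{10},\qquad p_0=\tfrac12,\quad q_0=\tfrac13,\qquad p_1=\tfrac1{20},\quad q_1=\tfrac12 .$$
Equation (8) reads $s^*(s^*+\frac1{10})=\frac3{10}$, so $\beta^*=2/3$. Since $\phi_1(\frac1{10})<\frac1{10}$, we have $\phi_\infty^{(1)}<\frac1{10}$ and $\beta^{(1)}>0.84$.

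By Theorem 9, for $2/3<\beta\le0.84$ the problem is neither PCL-indexable nor indexable. So no choice of critical value makes [9, Theorem 14] true for this instance. The same holds with $p_0=1/25$, which satisfies both (2) and the printed inequality $p_1>p_0$.

### 5.2 PCL-indexability Can Fail Below $\beta^*$

Take
$$\alpha=\tfrac12,\qquad p_0=\tfrac12,\quad q_0=0,\qquad p_1=\tfrac1{10},\quad q_1=\tfrac7{10},$$
so that $\beta^*=1$. Let $z=\phi_1(\frac45)=\frac7{30}$ and $I=(z,\frac45]$. Then $\phi_1(I)\subset[0,z]$ and $\phi_0([0,z])=[\frac12,\frac{37}{60}]\subset I$. Starting in $I$, the policy therefore alternates between searching and waiting. So $g$ agrees on $I$ with the affine solution $W$ of $W=1+\beta^2APW$.

Since $\phi_0(\frac45)=\frac9{10}$ and $\phi_1(\frac9{10})=\frac{29}{110}\in I$,
$$w(\tfrac45,z)=W(\tfrac45)-\beta-\beta^2AW(\tfrac9{10}).$$
The linear system for the two coefficients of $W$ is nonsingular at $\beta=1$, where it gives $W(x)=(49-20x)/11$. Thus
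$$\lim_{\beta\uparrow1}w(\tfrac45,z)=3-1-\frac{481}{220}=-\frac{41}{220}<0 .$$
Condition (i) therefore fails for some $\beta<\beta^*$, as does [9, Lemma 8(b)]. For such a fixed $\beta$, the failure persists for small $q_0>0$: the inclusions remain valid, and $W$ and $\beta^*$ depend continuously on $q_0$. These instances are nevertheless indexable, by Theorem 9(b).

### 5.3 The Instance of Niño-Mora and Villar

Section 5.1 of [9] uses $\alpha=0.05$, $p_0=0.5$, $q_0=0.1$, $p_1=0.3$ and $q_1=0.5$. Here (8) gives $\beta^*\approx0.843$, which is less than $1/(1+\alpha)$. By Theorem 9(c), this instance is PCL-indexable exactly when $\beta<\beta^*$. This explains the observation in [9, Section 5.2] that, on a grid containing $0.8$ and $0.9$, marginal work stays positive only up to $0.8$.

## 6 Concluding Remarks

Under (2), the indexability conclusion of [9] holds on its whole stated range, and Propositions 3, 4 and 6 prove it without the full PCL conditions. PCL-indexability holds up to and beyond $\beta^{(1)}$ exactly when (16) is satisfied.

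For $1/(1+\alpha)<\beta<\beta^*$, marginal work can be negative away from the threshold, and we have not characterized when this happens. It does not affect the existence or the value of the Whittle index.

Finally, the loss of indexability above $\beta^*$ involves only prices below $-(1-\beta)/\beta$. By Proposition 4, the MP index determines the optimal actions at all nonnegative prices for every $\beta<1$. These are the prices used in the Lagrangian bound of [9].
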